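# An Unbiased Sampling Policy for Least-Squares Quadrature with Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting control variates on the particles that also estimate the integral creates a bias. For the weighted least-squares rule of Leluc, Portier, Zhuman and Segers, oracle accuracy is guaranteed only up to about $\sqrt n$ control variates for $n$ particles. We show that the choice of the sampling density alone can remove the bias. There is a density for which the rule, run on independent particles and conditioned on a well-conditioned Gram matrix, is exactly unbiased for every integrand. With $m$ control variates it exists once $n\gtrsim m(\log^2 n+\sqrt\kappa)$, where $\kappa$ is the ratio of the largest to the smallest leverage. For bounded $\kappa$ it gives the oracle rate up to $m\asymp n/\log^2 n$. A matching lower bound shows that the threshold $m\sqrt\kappa$ is sharp. We also construct control variates for which no adaptive policy with bounded weights passes the $\sqrt n$ barrier, and we show that appending columns of pure noise to the regression removes this obstruction.

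## 1 Introduction

Control variates are usually fitted on the same particles that estimate the integral. The estimate is then biased, and the bias matters when the controls are numerous. Importance sampling is normally tuned to reduce variance. This paper shows that it can be tuned to cancel that bias, for all integrands at once, and studies how many particles this takes.

**The AISCV estimate.** Let $f$ be a probability density on $\mathbb R^d$ and let $h=(h_1,\dots,h_m)^\top$ satisfy $\int hf=0$. Given the past, particle $X_i$ has density $q_{i-1}$ and receives the weight $w_i=f(X_i)/q_{i-1}(X_i)$. Leluc et al. [12] estimate $\alpha=\int gf$ by the intercept in
$$(\hat\alpha(g),\hat\beta)\in\arg\min_{a,b}\sum_{i=1}^n w_i\big(g(X_i)-a-b^\top h(X_i)\big)^2 .$$
They call this adaptive importance sampling with control variates (AISCV). It is a quadrature rule, exact on the span of $1$ and $h$, whose weights do not depend on $g$.

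**Many control variates.** Let $B\ge m$ be the maximal leverage of $h$, and let $\sigma$ be the $L^2(f)$ distance from $g$ to the span of $1$ and $h$. The bound in [12] matches the rate of an oracle who knows the population coefficients when $B\log m=O(\sqrt n)$. For particles drawn from $f$, the rate $\sigma/\sqrt n$ holds when $mB=o(n)$ [17]. Both conditions force $m\lesssim\sqrt n$.

Sampling from the Christoffel density stabilizes least squares as soon as $n\gtrsim m\log m$ [4], and has been applied to integration in [13, 14]. In that range, the error bound of [13] for the least-squares rule is $\sigma\sqrt{m/n}$, up to a logarithmic factor.

**Bias of least squares.** The known remedies change the estimate or give up independence. Sample splitting is used in [1, 13], and the leading bias term is subtracted in [11]. Leverage corrections to the regression weights reduce the bias of the inverse Gram matrix [16]; see also [15] for subsampled least squares. Exact unbiasedness holds when the particles are drawn jointly from a determinantal law [5, 6]. We know of no earlier result that obtains it, for general control variates, by choosing the density of independent particles.

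**Main results.** We leave the AISCV formula unchanged and ask how far the policy can take it.

- Theorem 1 gives an exactly unbiased policy, with a variance bound, when $n\gtrsim m(\log^2n+\sqrt\kappa)$.
- Theorem 2 shows that the term $m\sqrt\kappa$ cannot be lowered. A constant factor beyond it, every stable fixed policy can have bias of order at least $(m/n)^2$.
- Corollary 1 appends random signs to arbitrary bounded controls. It gives zero bias and mean squared error at most $(1+o(1))\sigma^2/n$ whenever $m\log^2n+\sqrt{mB}=o(n)$.
- Theorem 3 shows that without these signs, an error of order $m/n$ can be unavoidable for all adaptive policies with bounded weights, even when $B=2m$.

**Outline.** Section 2 fixes notation and Section 3 reduces unbiasedness to an equation for the policy. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses their scope. The proofs are in the appendices.

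## 2 Preliminaries on least-squares quadrature

Throughout, $n\ge3$ and $m\geq1$, and suprema and infima run over $\{f>0\}$. The letter $C$ denotes a universal constant that may change from line to line. It does not depend on the universal constants $C_0,\dots,C_3$, which are taken sufficiently large. A policy is *fixed* if the particles are independent with a common density $q$ that is positive on $\{f>0\}$.

**Leverage.** We use the same condition on the controls as [12].

**Assumption 1 (Control variates).** The functions $h_j$ are bounded and $G=\int hh^\top f$ is invertible.

Put $p=m+1$ and $\phi=(1,(G^{-1/2}h)^\top)^\top$, so that $\int\phi\phi^\top f=I$. Define
$$k=\|\phi\|^2,\qquad k_-=\inf k,\qquad k_+=\sup k=B+1,\qquad \kappa=k_+/k_-,\qquad\gamma=p/n .$$
Since $\int kf=p$, we have $1\le k_-\le p$. The *Christoffel density* is $kf/p$. For $g\in L^2(f)$, let $\varepsilon=g-\phi^\top\int\phi gf$ be the residual, so that $\sigma^2=\int\varepsilon^2f$. With $e_0=(1,0,\dots,0)^\top$,
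$$\hat\alpha(g)=e_0^\top S^{-1}Z_g,\qquad S=\frac1n\sum_{i=1}^n w_i\phi(X_i)\phi(X_i)^\top,\qquad Z_g=\frac1n\sum_{i=1}^n w_i\phi(X_i)g(X_i),$$
whenever $S$ is invertible. In that case $\hat\alpha(g)-\alpha=\hat\alpha(\varepsilon)$.

**Conditioning.** The matrix $S$ can be singular, so $\hat\alpha(g)$ need not have an expectation. As is usual [4, 8, 13], we exclude ill-conditioned samples. We randomize the threshold so that expectations depend continuously on the policy.

**Definition 1 (Accepted samples).** Let $T$ be uniform on $[1/4,1/2]$ and independent of the particles. Put $\mathcal A=\{\lambda_{\min}(S)\ge T\}$ and $\mathbb E^*=\mathbb E[\,\cdot\mid\mathcal A]$.

The event $\mathcal A$ does not involve $g$, so a rejected sample can be redrawn before any evaluation of the integrand. For a positive semidefinite matrix $A$, write $\chi(A)=\mathbb P(T\le\lambda_{\min}(A))$ and $\Gamma(A)=\chi(A)A^{-1}$, with $\Gamma(A)=0$ when $\chi(A)=0$.

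## 3 Removing the bias through the policy

For a fixed policy $q$, put $u=f/(nq)$. Let $S^\circ$ be the sum of the first $n-1$ terms of $S$.

**Proposition 1 (Criterion for unbiasedness).** *Suppose that some $z\in\mathbb R^p$ and $\vartheta\ne0$ satisfy*
$$z^\top\,\mathbb E\big[\Gamma\big(S^\circ+u(x)\phi(x)\phi(x)^\top\big)\big]\,\phi(x)=\vartheta\qquad\text{whenever } f(x)>0. \tag{1}$$
*Then $z=\vartheta e_0/\mathbb P(\mathcal A)$, and $\mathbb E^*\hat\alpha(g)=\int gf$ for all $g\in L^1(f)$.*

Equation (1) imposes one condition for each $x$, and the policy supplies one unknown $u(x)$ for each $x$. By the Sherman–Morrison formula, used in the same way in [16], a particle at $x$ damps its own quadrature weight by a factor of about $1/(1+u(x)k(x))$. This suggests looking for a solution near the Christoffel density, for which $uk$ is constant.

The difficulty is that a bounded relative change of $u(x)$ moves this factor by only $O(\gamma)$. All other effects must therefore be controlled to that precision, uniformly in $x$. The freedom in $z$ makes this possible. We choose $z$ so that the left side of (1) equals $1$ when the term in $u(x)$ is dropped. At a solution, Proposition 1 then forces $z$ to be a multiple of $e_0$.

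## 4 Theoretical properties of the unbiased policy

**Assumption 2 (Sample size).** We have $n\ge C_0\,p\,(\log^2n+\sqrt\kappa)$.

**Theorem 1 (Unbiased policy).** *Under Assumptions 1 and 2, there is a fixed policy $q^\star$, not depending on the integrand, with*
$$\sup\Big|\frac{q^\star}{kf/p}-1\Big|\le\min\Big\{\frac14,\ \frac{Cp\sqrt\kappa}{n}\Big\},$$
*and with the following properties.*

*(a) $\mathbb P(\mathcal A^c)\le\mathbb P(\lambda_{\min}(S)<1/2)\le\exp(-n/(Cp))$.*

*(b) For every $g\in L^1(f)$, we have $\mathbb E^*\hat\alpha(g)=\int gf$.*

*(c) For every $g\in L^2(f)$,*
$$\big(\mathbb E^*(\hat\alpha(g)-\alpha)^2\big)^{1/2}\le\Big(\frac1n\int\frac{\varepsilon^2f^2}{q^\star}\Big)^{1/2}+\frac{C\sigma p}{n\sqrt{k_-}} .$$

**Remark 1 (Rates).** The first term in (c) is the standard deviation of the oracle error $n^{-1}\sum_iw_i\varepsilon(X_i)$. The second is at most $C\sqrt{p\kappa/n}$ times the first. For bounded $\kappa$, the oracle rate thus holds up to $m\asymp n/\log^2n$, with no tail condition on $\varepsilon$.

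The Legendre controls in the experiments of [12] are an example. Their leverage is $1+\sum_ja(x_j)+\sum_{j<l}a(x_j)a(x_l)$ for a fixed positive polynomial $a$ on $[0,1]$, so $\kappa$ is bounded uniformly in $d$.

**Remark 2 (Role of the conditioning).** The cancellation does not come from the discarded samples. Suppose that one never redraws, and returns $0$ when $\lambda_{\min}(S)<1/2$. By (a), (b) and Lemma 1(b) below, the bias is then at most $3\|g\|_{L^2(f)}\exp(-n/(Cp))$.

When $k_-$ is much smaller than $p$, the policy $q^\star$ has large weights. Controls that carry no information about $g$ repair this. Attach to each particle $M$ independent uniform signs and use them as $M$ further control variates. Noise covariates are known to act as a regularizer [10]. Here their role is to replace $k$ by $k+M$.

**Corollary 1 (Noise controls).** *Let Assumption 1 hold, let $M\ge p$, and let $n\ge C_1(M\log^2n+\sqrt{MB})$. There is a fixed policy $q^\star\ge f/3$ on $\mathbb R^d$ for which the AISCV estimate with $M$ appended signs is unbiased under $\mathbb E^*$ for all $g\in L^1(f)$. Moreover $\mathbb P(\mathcal A^c)\le\exp(-n/(CM))$ and, for all $g\in L^2(f)$,*
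$$\big(\mathbb E^*(\hat\alpha(g)-\alpha)^2\big)^{1/2}\le\frac{\sigma}{\sqrt n}\Big(1+\frac mM+C\sqrt{\frac Mn}+C\frac{\sqrt{MB}}n\Big).$$

This policy is defensive in the sense of [9], and satisfies the domination assumption of [12] with constant $3$. If $m\log^2n+\sqrt{mB}=o(n)$, the bracket tends to $1$ when $M/m\to\infty$ slowly enough.

## 5 Lower bounds over policies

The first lower bound covers every fixed policy that meets the usual stability condition for weighted least squares [4].

**Theorem 2 (Sharpness of the threshold).** *Let $f$ be uniform on $[0,1]$, let $p^3\ge C_2n^2$, and let $n\ge C_2p\log n$. There are $m=p-1$ control variates with $k_-\ge p/2$ and $p\sqrt\kappa\le C_2n$ such that every fixed policy with $\sup kf/q\le n/(C_2\log n)$ satisfies*
$$\sup_{\|g\|_{L^2(f)}\le1}\Big|\mathbb E^*\hat\alpha(g)-\int gf\Big|\ge\frac1C\Big(\frac pn\Big)^2 .$$

**Remark 3 (A jump in the rate).** Let $n^{3/4}\ll p\ll n/\log^2n$ and consider controls with $k_-\ge p/2$. If $p\sqrt\kappa/n$ is below a small constant, Theorem 1 gives zero bias and root mean squared error $O(\sigma/\sqrt n)$. If this ratio may be a large constant, no stable fixed policy can guarantee either property.

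The second lower bound allows the policy to be adaptive and to depend on the integrand.

**Theorem 3 (The square-root barrier for adaptive policies).** *Let $f$ be uniform on $[0,1]$. For every $m$ there are $m$ control variates with $B=2m$, and an integrand with $|\varepsilon|\equiv1$, such that the following holds. If $c\geq1$ and $n\ge C_3\,cm\log n$, every policy with $f\le cq_i$ for all $i$ satisfies*
$$\mathbb E^*|\hat\alpha(g)-\alpha|\ge\frac{m}{10\,n}.$$

For $m=\lfloor n^{0.9}\rfloor$, every policy with bounded weights thus has an error of order at least $n^{-0.1}$ on this example. After $m+1$ columns of random signs are appended, Corollary 1 achieves $n^{-1/2}$.

## 6 Discussion

The sampling policy can cancel the whole bias of least-squares quadrature, and in the range covered by both Theorems 1 and 2 the worst-case sample size for this is of order $m\sqrt\kappa$.

The results have limitations. The policy $q^\star$ comes from Schauder's theorem, and we give no algorithm to compute it. Our error bounds are in mean square, whereas [12] obtains exponential confidence under a tail condition. The term $p\log^2n$ may be one logarithm too large, since the coupon collector bound for post-stratification only requires $p\log p$ particles. Finally, the lower bounds concern the AISCV estimate and do not apply to other estimates, such as those based on sample splitting.

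## A Auxiliary results

### A.1 Known inequalities

**(F1) Chernoff bounds.** Let $A_i$ be independent positive semidefinite $p\times p$ matrices with $\|A_i\|\le L$ and $\sum_i\mathbb EA_i=\mu I$. For $0<t\le1$, by [18],
$$\mathbb P\Big(\Big\|\sum_iA_i-\mu I\Big\|>t\mu\Big)\le2p\exp\big(-t^2\mu/(3L)\big).$$
For $p=1$, this also holds for adapted sequences whose conditional means sum to $\mu$ [7]. By passage to the limit, it holds for a compound Poisson variable with mean $\mu$ and jumps in $[0,L]$.

**(F2) Efron–Stein inequality.** If $F$ is a function of independent variables $X_i$, and $F_i$ is a function of all of them but $X_i$, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.

**(F3) Moment version** [3, Theorem 2]. Let $F^{(i)}$ be $F$ with $X_i$ replaced by an independent copy. For $t\ge2$,
$$\|F-\mathbb EF\|_{L^t}\le4\sqrt t\,\Big\|\Big(\sum_i(F-F^{(i)})^2\Big)^{1/2}\Big\|_{L^t}.$$

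**(F4) Poisson approximation** [2]. The total variation distance between $\mathrm{Bin}(n,s)$ and $\mathrm{Poisson}(ns)$ is at most $s$.

### A.2 Matrix inequalities

**Lemma 1.** *(a) On positive semidefinite matrices, $\|\Gamma\|\le4$ and $\Gamma$ is $32$-Lipschitz.*

*(b) On $\mathcal A$, we have $\hat\alpha(g)^2\le\frac4n\sum_iw_ig(X_i)^2$.*

*(c) Let $\gamma\le1/25$, $\|A-I\|\le1/4$ with $A$ symmetric, and $\|y\|^2,\|y'\|^2\le2\gamma$. Put $A'=A-yy^\top+y'y'^\top$, $\theta=A^{-1}z$ and $\theta'=A'^{-1}z$. Then $\|A'-A\|\le1/8$ and, for every vector $a$,*
$$|a^\top(\theta'-\theta)|\le2\big(|a^\top A^{-1}y|+|a^\top A^{-1}y'|\big)\big(|y^\top\theta|+|y'^\top\theta|\big). \tag{2}$$
*If moreover $\|a\|^2\le2\gamma$, then*
$$|a^\top(\theta'-\theta)|\le\tfrac12\big(|y^\top\theta|+|y'^\top\theta|\big). \tag{3}$$

*Proof.* (a) The function $\chi$ is $4$-Lipschitz and vanishes when $\lambda_{\min}\le1/4$. For $\chi(A)\le\chi(A')$, write
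$$\Gamma(A')-\Gamma(A)=(\chi(A')-\chi(A))A'^{-1}+\chi(A)(A'^{-1}-A^{-1}),$$
omitting terms with a zero coefficient. Each term has norm at most $16\|A'-A\|$.

(b) Least squares is an orthogonal projection, so $Z_g^\top S^{-1}Z_g\le n^{-1}\sum_iw_ig(X_i)^2$. On $\mathcal A$, we have $\|S^{-1}Z_g\|^2\le4Z_g^\top S^{-1}Z_g$.

(c) First, $\|A'-A\|\le2\gamma$. With $U=[y',y]$ and $J=\operatorname{diag}(1,-1)$, Woodbury's formula gives
$$A'^{-1}-A^{-1}=-A^{-1}U(J+U^\top A^{-1}U)^{-1}U^\top A^{-1}.$$
Since $\|U^\top A^{-1}U\|\le16\gamma/3\le1/2$, the middle factor has norm at most $2$. This proves (2). Then (3) follows from $32\gamma/3\le1/2$. ∎

## B Properties of policies near the Christoffel density

In this appendix, Assumptions 1 and 2 hold and the policy is a fixed density $q=\rho kf/p$ with $1/2\le\rho\le2$. Put $\psi=\sqrt u\,\phi$ and $\psi_i=\psi(X_i)$. Then $S^\circ=\sum_{i<n}\psi_i\psi_i^\top$ and
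$$\|\psi\|^2=uk=\gamma/\rho\le2\gamma,\qquad u\le\bar u:=2\gamma/k_-,\qquad\mathbb E\psi_i\psi_i^\top=I/n .$$
Since $k_-\le p$, we have $\bar u\ge1/n$ and $k_+\le\kappa p\le n^2$. Put $\ell=3\log n$. By (F1) and Assumption 2,
$$\mathbb P(\|S^\circ-I\|>1/8)\le\exp(-1/(C\gamma))\le n^{-10\ell}. \tag{4}$$

Let $\mathcal E=\{\|S^\circ-I\|\le1/4\}$. On $\mathcal E$ we have $\chi(S^\circ)=\chi(S)=1$. Hence $\mathbb E\Gamma(S^\circ)\succeq I/4$, and we may define
$$z=[\mathbb E\Gamma(S^\circ)]^{-1}e_0,\qquad\theta=\Gamma(S^\circ)z .$$
Then $\|z\|\le4$, $\|\theta\|\le16$ and $\mathbb E\theta=e_0$.

### B.1 Fluctuations in a fixed direction

**Lemma 2.** *For every unit vector $a$, $\|a^\top(\theta-e_0)\|_{L^2}\le C\sqrt{\bar u}$. Moreover, for all $x$ and all $i\le n$, the variables $\psi(x)^\top\theta$ and $\psi_i^\top\theta$ have $L^\ell$ norm at most $C\sqrt{\bar u}$.*

*Proof.* Define the finite quantities
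$$N_t=\sup_{\|a\|=1}\|a^\top(\theta-e_0)\|_{L^t},\qquad H=\sup_x\|\psi(x)^\top\theta\|_{L^\ell}.$$
Since $\psi^\top e_0=\sqrt u$,
$$H\le\sqrt{\bar u}+\sqrt{2\gamma}\,N_\ell. \tag{5}$$

Take independent copies $X_i'$, for $i<n$, with vectors $\psi_i'$ and matrix $S'=\sum_{i<n}\psi_i'\psi_i'^\top$. Let $\theta^{(i)}$ be $\theta$ with $X_i$ replaced by $X_i'$. By independence, $\psi_n^\top\theta$, $\psi_i'^\top\theta$ and $\psi_i^\top\theta^{(i)}$ have $L^\ell$ norm at most $H$. On $\mathcal E$, inequality (3) with $a=\psi_i$ gives
$$|\psi_i^\top\theta|\le2|\psi_i^\top\theta^{(i)}|+|\psi_i'^\top\theta| .$$
Let $D=\max_{i<n}(|\psi_i^\top\theta|+|\psi_i'^\top\theta|)$. Using $n^{1/\ell}\le C$ on $\mathcal E$, and (4) off $\mathcal E$, we obtain $\|D\|_{L^\ell}\le C(H+\sqrt{\bar u})$.

Let $a$ be a unit vector. On $\mathcal E\cap\{\|S'-I\|\le1/4\}$, inequality (2) gives
$$\sum_{i<n}\big(a^\top(\theta^{(i)}-\theta)\big)^2\le8D^2\,a^\top(S^\circ)^{-1}(S^\circ+S')(S^\circ)^{-1}a\le CD^2 .$$
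Elsewhere the sum is at most $Cn$. By (F3) and (4),
$$N_t\le C\sqrt t\,(H+\sqrt{\bar u}),\qquad2\le t\le\ell .$$
Inserting this in (5) gives $H\le\sqrt{\bar u}+C\sqrt{\gamma\ell}\,(H+\sqrt{\bar u})$. By Assumption 2, $C\sqrt{\gamma\ell}\le1/2$, so $H\le3\sqrt{\bar u}$. The bounds on $N_2$ and $D$ follow. ∎

### B.2 The effect of one particle on its own weight

Let $\mathcal K$ be the closure of $\{\phi(x):f(x)>0\}$. It is compact, and each $v\in\mathcal K$ satisfies $v^\top e_0=1$ and $1\le\|v\|^2\le k_+$. With $\bar v=v/\|v\|$, define
$$\Psi(v,s)=z^\top\,\mathbb E\big[\Gamma(S^\circ+s\,\bar v\bar v^\top)\big]\,v,\qquad v\in\mathcal K,\quad0\le s\le2\gamma .$$
By the choice of $z$, we have $\Psi(v,0)=1$. The left side of (1) is $\Psi(\phi(x),u(x)k(x))$.

**Lemma 3.** *With $\eta=C\gamma\sqrt\kappa\le1/10$, for all $v\in\mathcal K$ and $0\le s<s'\le2\gamma$,*
$$1-\eta\le\frac{\Psi(v,s)-\Psi(v,s')}{s'-s}\le1+\eta .$$

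*Proof.* By Lemma 1(a), the event $\mathcal E^c$ contributes at most $128\sqrt{k_+}\,\mathbb P(\mathcal E^c)\le\gamma$ to the quotient, in absolute value. By the Sherman–Morrison formula, $\mathcal E$ contributes $\mathbb E[v^\top\theta\,Y1_{\mathcal E}]$, where
$$Y=\frac{L}{(1+sL)(1+s'L)},\qquad L=\bar v^\top(S^\circ)^{-1}\bar v .$$
On $\mathcal E$, we have $|Y-L|\le C\gamma$.

Put $\Delta=S^\circ-I$. Then $\mathbb E\Delta=-I/n$ and $\mathbb E\|\Delta\bar v\|^2\le n^{-2}+2\gamma\le3\gamma$. On $\mathcal E$,
$$|L-1|\le2\|\Delta\bar v\|,\qquad L-1=-\bar v^\top\Delta\bar v+\bar v^\top\Delta(S^\circ)^{-1}\Delta\bar v .$$
The first relation gives $\mathbb E[(Y-1)^21_{\mathcal E}]\le C\gamma$. The second, together with (4), gives $|\mathbb E[(Y-1)1_{\mathcal E}]|\le C\gamma$. Now write
$$v^\top\theta\,Y=v^\top\theta+(Y-1)+v^\top(\theta-e_0)\,(Y-1)$$
and integrate over $\mathcal E$. The first term gives $1+O(\gamma)$ by (4), and the second gives $O(\gamma)$. By Cauchy–Schwarz and Lemma 2, the third is at most $C\sqrt{k_+\bar u\gamma}\le C\gamma\sqrt\kappa$ in absolute value. Assumption 2 ensures $\eta\le1/10$. ∎

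## C Proofs of the main results

### C.1 Proof of Proposition 1

The particles are exchangeable and $nuq=f$. Conditioning on $X_n$ and using (1) therefore gives
$$\mathbb E[z^\top\Gamma(S)Z_g]=\vartheta\int gf,\qquad g\in L^1(f).$$
For $g=a^\top\phi$ we have $Z_g=Sa$, so $\mathbb P(\mathcal A)\,z^\top a=\vartheta\,e_0^\top a$ for all $a$. Hence $\mathbb P(\mathcal A)>0$ and $z=\vartheta e_0/\mathbb P(\mathcal A)$. Since $\mathbb E[e_0^\top\Gamma(S)Z_g]=\mathbb E[\hat\alpha(g)1_{\mathcal A}]$, the display becomes $\mathbb E^*\hat\alpha(g)=\int gf$. ∎

### C.2 Proof of Theorem 1

**Step 1: A map on policies.** Let $\mathcal R$ be the set of continuous functions $\rho:\mathcal K\to[1/2,2]$ with $\int\rho(\phi)kf/p=1$. It is nonempty, closed and convex in $C(\mathcal K)$. Each $\rho\in\mathcal R$ defines a policy $\rho(\phi)kf/p$ and a function $\Psi_\rho$.

Let $t\in[(1-\eta)\gamma,(1+\eta)\gamma]$. By Lemma 3, the equation $\Psi_\rho(v,s)=1-t$ has a unique solution $s_t(v)\in[0,2\gamma]$. It is continuous and strictly increasing in $t$, and
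$$t/(1+\eta)\le s_t(v)\le t/(1-\eta).$$
Thus $\int(\gamma/s_t(\phi))\,kf/p$ decreases continuously and strictly, from a value at least $1$ to a value at most $1$. Choose the unique $t$ at which it equals $1$, and set $\Phi(\rho)=\gamma/s_t$. Then
$$|\Phi(\rho)-1|\le2\eta/(1-\eta)\le1/4. \tag{6}$$

**Step 2: The fixed point.** By Lemma 1(a), $\Psi_\rho(v,s)$ is Lipschitz in $v$, uniformly in $\rho$ and $s$. By Lemma 3, the functions $\Phi(\rho)$ are then uniformly Lipschitz. So $\Phi$ maps $\mathcal R$ into a compact subset of $\mathcal R$.

Suppose that $\rho_j\to\rho$ uniformly. Writing expectations as integrals against the product of Christoffel densities shows that $\Psi_{\rho_j}\to\Psi_\rho$ uniformly. Every limit point of the pairs $(\Phi(\rho_j),t_j)$ therefore solves the equations that define $(\Phi(\rho),t)$. Their solution is unique, so $\Phi$ is continuous.

By Schauder's theorem, $\Phi$ has a fixed point. Let $q^\star$ be its policy. The bound on $q^\star$ is (6), and (a) follows from (4). At the fixed point, $uk=\gamma/\rho(\phi)=s_t(\phi)$, so (1) holds with $\vartheta=1-t$. Proposition 1 gives (b), and also
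$$z=\zeta e_0\quad\text{with}\quad\zeta\ge1-2\gamma. \tag{7}$$

**Step 3: An exceptional event.** Write $u_i=u(X_i)$, $\varepsilon_i=\varepsilon(X_i)$ and $Q=\sum_iu_i\varepsilon_i^2$, so that $\mathbb EQ=\sigma^2$. For a large universal constant $K$, let
$$\mathcal B=\mathcal E^c\cup\{|\psi_n^\top\theta|>K\sqrt{\bar u}\}.$$
We claim that $\mathbb P(\mathcal B\mid X_i=x)\le Cn^{-3}$ for all $i$ and $x$. For $i=n$, this follows from (4), Lemma 2 and Markov's inequality.

For $i<n$, realize the conditional law by replacing $X_i$ with $x$, which turns $\theta$ into some $\theta^x$. If $\|S^\circ-I\|\le1/8$, then by Lemma 1(c) the modified matrix is within $1/4$ of $I$, and
$$|\psi_n^\top\theta^x|\le|\psi_n^\top\theta|+|\psi_i^\top\theta|+|\psi(x)^\top\theta| .$$
The claim again follows from (4), Lemma 2 and Markov's inequality. Consequently,
$$\mathbb E[Q1_{\mathcal B}]\le C\sigma^2n^{-3}. \tag{8}$$

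**Step 4: The variance.** Let $F=e_0^\top\Gamma(S)Z_\varepsilon$, which has mean zero by (b). Let $Z^\circ$ be the sum of the first $n-1$ terms of $Z_\varepsilon$, and put $b=\Gamma(S^\circ)Z^\circ$ and $F^\circ=e_0^\top b$. By (F2) and symmetry, $\mathbb EF^2\le n\,\mathbb E(F-F^\circ)^2$.

The argument of Lemma 1(b) gives $(F-F^\circ)^2\le16Q$ everywhere. On $\mathcal E$, the least-squares update formula and (7) give
$$F-F^\circ=\frac{\zeta^{-1}\,\psi_n^\top\theta}{1+\psi_n^\top(S^\circ)^{-1}\psi_n}\,\big(\sqrt{u_n}\,\varepsilon_n-\psi_n^\top b\big).$$
Since $\psi(x)^\top\theta$ has mean $\sqrt{u(x)}$, Lemma 2 yields
$$n\,\mathbb E\big[(\psi_n^\top\theta)^2u_n\varepsilon_n^2\big]=\int\mathbb E\big[(\psi(x)^\top\theta)^2\big]\varepsilon(x)^2f(x)\,dx\le\int u\varepsilon^2f+C\gamma\bar u\sigma^2 .$$
Since $\int\phi\varepsilon f=0$, we have $\mathbb E\|Z^\circ\|^2\le\int uk\varepsilon^2f\le2\gamma\sigma^2$. Therefore
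$$n\,\mathbb E\big[(\psi_n^\top\theta)^2(\psi_n^\top b)^21_{\mathcal B^c}\big]\le K^2\bar u\,\mathbb E\|b\|^2\le C\gamma\bar u\sigma^2 .$$
Combining these bounds with (8) and $n^{-2}\le\gamma\bar u$ gives
$$\|F\|_{L^2}\le\zeta^{-1}\Big(\int u\varepsilon^2f\Big)^{1/2}+C\sigma\sqrt{\gamma\bar u}.$$

Finally, $\chi(S)=1$ off $\mathcal B$, so
$$\mathbb P(\mathcal A)\,\mathbb E^*\hat\alpha(\varepsilon)^2\le\mathbb EF^2+4\,\mathbb E[Q1_{\mathcal B}].$$
Both $\zeta^{-1}$ and $\mathbb P(\mathcal A)^{-1}$ are at most $1+C\gamma$. As $\int u\varepsilon^2f\le\bar u\sigma^2$, these factors can be absorbed into the remainder $C\sigma\sqrt{\gamma\bar u}$. Since $\gamma\bar u=2\gamma^2/k_-$, this proves (c). ∎

### C.3 Proof of Corollary 1

Realize the signs $\xi\in\{\pm1\}^M$ as Rademacher functions of an extra uniform coordinate. The enlarged vector $(\phi,\xi)$ is orthonormal, and $\varepsilon$ is unchanged. Its dimension is $p'=p+M\le2M$ and its leverage is $k+M$. Hence $k_-'\ge M+1$ and $\kappa'\le1+B/M$, so that $p'\sqrt{\kappa'}\le2M+2\sqrt{MB}$. Assumption 2 therefore holds.

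In Steps 1 and 2, restrict $\mathcal R$ to functions that do not depend on $\xi$. For such a function, the law of $S^\circ$ is invariant under conjugation by any diagonal matrix $P$ that flips sign coordinates. Thus $Pz=z$ and $\Psi_\rho(Pv,s)=\Psi_\rho(v,s)$, so $\Phi$ preserves the restricted set. Under the resulting fixed point, the signs are uniform and independent of the position.

With $\eta=C(M+\sqrt{MB})/n\le1/10$, the weights satisfy
$$w\le\frac{1+\eta}{1-\eta}\cdot\frac{p+M}{1+M}\le\frac{1+\eta}{1-\eta}\Big(1+\frac mM\Big)\le3 .$$
The claims now follow from Theorem 1. ∎

### C.4 Proof of Theorem 2

**Step 1: The controls.** Put $R=C_2/\gamma$ and $N=p(1+R^{-2})$. Divide $[0,1]$ into $p$ equal cells. Split cell $j$ into an interval $I_j$ of length $1/N$ and an interval $A_j$ of length $1/(NR^2)$. Let $\omega=1$ on each $I_j$ and $\omega=R$ on each $A_j$.

The control space consists of the functions equal to $\omega\beta_j$ on cell $j$, where $\sum_j\beta_j=0$. Such a function has mean zero and squared norm $2\|\beta\|^2/N$. Hence
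$$k=1+\omega^2N(1-1/p)/2,$$
which gives $k_-\ge p/2$ and $\kappa\le R^2$, as required.

Fix a policy as in the theorem. Let $\delta$ be $1/p$ plus the supremum to be bounded, and let $\langle\cdot\rangle$ denote the average over $j=1,\dots,p$. Put $y=Nu\omega^2$, with $y=0$ outside $[0,1]$. Then $y\le4uk\le4/(C_2\log n)$. The variables
$$W_j=\sum_iy(X_i)1_{I_j}(X_i),\qquad U_j=\sum_iy(X_i)1_{A_j}(X_i)$$
have mean $1$. By (F1), they all lie in $[0.99,1.01]$ on an event $\mathcal G$ of probability at least $1-n^{-5}$. Since $\phi$ is constant on each interval, $S\succeq0.99I$ on $\mathcal G$, so $\mathcal G\subset\mathcal A$.

**Step 2: The quadrature weights.** On $\mathcal G$, particle $i$ has quadrature weight $u(X_i)r(X_i)$, where $r=e_0^\top S^{-1}\phi$. On cell $j$ we have $r=r_0+\omega\beta_j$ with $\sum_j\beta_j=0$. Put $\nu=r_0(1-1/R)$ and $t_j=\beta_j+r_0/R$. Then $r=\nu+t_j$ on $I_j$ and $r=Rt_j$ on $A_j$.

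Exactness on the controls says that $W_j(\nu+t_j)+U_jt_j$ has a common value $\mu$. Together with $\sum_j\beta_j=0$ and exactness on constants, this gives, for $\pi_j=1/(W_j+U_j)$,
$$t_j=\pi_j(\mu-\nu W_j),\qquad\langle t\rangle=\frac{\nu}{R-1},\qquad\mu=1+R^{-2}+(1-R^{-1})\langle Ut\rangle. \tag{9}$$

From now on, clip $W_j$ and $U_j$ to $[0.99,1.01]$ and define $\mu,\nu,t_j$ by (9). Nothing changes on $\mathcal G$. After eliminating $t$, (9) is a linear system in $(\mu,\nu)$ with right side $(0,1+R^{-2})$. Its matrix is entrywise within $0.02$ of $\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}$. So $(\mu,\nu)$ lies in $[1/2,2]^2$ and is a $C$-Lipschitz function of $\langle\pi\rangle,\langle\pi W\rangle,\langle\pi U\rangle,\langle\pi UW\rangle$.

For deterministic $c_j\in[0,2]$, let $g_c=R\sum_jc_j1_{A_j}$. Then $\|g_c\|_{L^2(f)}\le2$ and $\int g_cf=(p/N)\langle c\rangle/R$. On $\mathcal G$, we have $\hat\alpha(g_c)=(p/N)\langle cUt\rangle$. Bounding the contribution of $\mathcal A\setminus\mathcal G$ by Lemma 1(b) and Cauchy–Schwarz gives
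$$\mathbb E\langle cUt\rangle=\langle c\rangle/R+O(\delta). \tag{10}$$

**Step 3: Reduction to independent variables.** Consider an average $V=\langle F_j(W_j,U_j)\rangle$, where the $F_j$ are bounded by $C$ and $C$-Lipschitz. Deleting particle $i$ changes $V$ by at most $Cy(X_i)/p$. Since $y\le1$ and $\sum_i\mathbb Ey(X_i)=2p$, (F2) gives $\operatorname{Var}V\le C/p$. Hence $\mu$ and $\nu$ also have variance at most $C/p$. Denote their means by $\bar\mu$ and $\bar\nu$.

Let $\tilde{\mathbb E}$ denote expectation when the number of particles is Poisson with mean $n$. Under it, $W_j$ and $U_j$ are independent. By (F4), the law of $(W_j,U_j)$ changes in total variation by at most the $q$-mass of cell $j$. These masses sum to at most $1$, so $\mathbb EV=\tilde{\mathbb E}V+O(1/p)$. Therefore $\mathbb E[\mu V]=\bar\mu\,\tilde{\mathbb E}V+O(1/p)$, and likewise for $\nu$. Equations (9) and (10) now give
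$$\bar\mu\langle\tilde{\mathbb E}\pi\rangle-\bar\nu\langle\tilde{\mathbb E}[\pi W]\rangle=\bar\nu/(R-1)+O(\delta), \tag{11}$$
$$\bar\mu\langle c\,\tilde{\mathbb E}[\pi U]\rangle-\bar\nu\langle c\,\tilde{\mathbb E}[\pi UW]\rangle=\langle c\rangle/R+O(\delta), \tag{12}$$
$$\bar\mu=1+O(1/R+\delta). \tag{13}$$

Let $a_j$ and $b_j$ be the variances of $U_j$ and $W_j$ under $\tilde{\mathbb E}$. Before clipping, the variance of $W_j$ is
$$\frac{N^2}{n}\int_{I_j}\frac1q\ \ge\ \frac1{n\int_{I_j}q}\ \ge\ \frac1n,$$
by Cauchy–Schwarz. The analogous bound holds for $U_j$ and $A_j$. The unclipped variables have bounded fourth moments, so by (F1) clipping changes their means and variances by $O(n^{-2})$. It follows that $\sum_j(1/a_j+1/b_j)\le2n$.

Let $b_*$ be a median of the $b_j$. At least $p/2$ indices have $b_j\le b_*$, and at least $p/2$ have $b_j\ge b_*$. Using the first set, and then Cauchy–Schwarz on the second, we get
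$$b_*\ge\gamma/4,\qquad\langle ab\rangle\ge\gamma b_*/8. \tag{14}$$

**Step 4: A correlation of fixed sign.** Drop the index $j$ and let $U',W'$ be independent copies. Symmetrizing, first in the pairs and then in $U,U'$, gives
$$\tilde{\mathbb E}\pi\;\tilde{\mathbb E}[\pi UW]-\tilde{\mathbb E}[\pi U]\,\tilde{\mathbb E}[\pi W]=\frac14\,\tilde{\mathbb E}\,\frac{(U-U')^2(W-W')^2}{(W+U)(W+U')(W'+U)(W'+U')}\ge\frac{ab}{17}.$$
Choose $c_j=\tilde{\mathbb E}\pi_j/\tilde{\mathbb E}[\pi_jU_j]\le2$. Since $\tilde{\mathbb E}[\pi_jU_j]\le1$, the display shows that
$$\Delta_j:=c_j\tilde{\mathbb E}[\pi_jU_jW_j]-\tilde{\mathbb E}[\pi_jW_j]\ge a_jb_j/17 .$$
As $\pi_j$ decreases in $U_j$, we have $\tilde{\mathbb E}[\pi_jU_j]\le\tilde{\mathbb E}\pi_j\,\tilde{\mathbb E}U_j$, so $c_j\ge1-Cn^{-2}$. Subtracting (12) from (11) and using (14) yields
$$\gamma b_*/C\le\bar\nu\langle\Delta\rangle\le(\bar\nu-1)/R+C(R^{-2}+\delta). \tag{15}$$

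**Step 5: Conclusion.** Let $J=\{j:b_j\le b_*\}$. Since $\pi_j$ is $1$-Lipschitz in $W_j$, we have $\tilde{\mathbb E}[\pi_jW_j]\ge\tilde{\mathbb E}\pi_j-b_j-Cn^{-2}$. Apply (12) to the coefficients $c_j1_J(j)$ and use $\Delta_j\ge0$ to obtain
$$(\bar\nu-\bar\mu)\,\langle1_J\tilde{\mathbb E}\pi\rangle\le C(b_*+\delta).$$
The average on the left is at least $1/5$. With (13), this gives $\bar\nu-1\le C(b_*+1/R+\delta)$, and (15) becomes
$$\gamma b_*\le C\,(b_*/R+R^{-2}+\delta).$$
Here $b_*/R=\gamma b_*/C_2$ and, by (14), $R^{-2}\le4\gamma b_*/C_2^2$. For large $C_2$ both terms are absorbed on the left, so $\delta\ge\gamma^2/C$. Since $1/p\le\gamma^2/C_2$, the theorem follows. ∎

### C.5 Proof of Theorem 3

Divide $[1/2,1]$ into $m$ equal cells and split cell $j$ into halves $A_j^+$ and $A_j^-$. Put
$$h_j=\sqrt{2m}\,\big(1_{A_j^+}-1_{A_j^-}\big),\qquad g=1_{[0,1/2)}-1_{[1/2,1]}.$$
The controls are orthonormal with $B=2m$, and we have $\alpha=0$ and $\varepsilon=g$.

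Let $W_0$ and $W_j^\pm$ be the sums of $w_i/n$ over the particles in $[0,1/2)$ and in $A_j^\pm$. Put $W_j=W_j^++W_j^-$ and $D_j=W_j^+-W_j^-$. Minimizing the least-squares criterion over the slopes leaves
$$W_0(1-a)^2+\Omega(1+a)^2,\qquad\Omega=\sum_{j=1}^m\big(W_j-D_j^2/W_j\big)\ge0 .$$
Hence $\hat\alpha(g)=(W_0-\Omega)/(W_0+\Omega)$.

By the adapted form of (F1), there is an event $\mathcal G$ of probability at least $1-n^{-6}$ on which $W_0$ and every $W_j^\pm$ lie between $1/2$ and $3/2$ times their means. On $\mathcal G$ we have $S\succeq I/2$, so $\mathcal G\subset\mathcal A$. Also $W_0+\Omega\le2$ and $W_j\le1/m$ for $j\ge1$. Therefore, on $\mathcal G$,
$$2|\hat\alpha(g)|\ge Y:=W_0-\sum_{j=1}^mW_j+m\sum_{j=1}^mD_j^2 .$$

For every policy, $W_0-\sum_{j\ge1}W_j$ has mean zero and each $D_j$ is a sum of martingale differences. By Cauchy–Schwarz,
$$\mathbb EY=\frac m{n^2}\sum_{i=1}^n\mathbb E\int_{1/2}^1\frac{dx}{q_{i-1}(x)}\ge\frac m{4n}.$$
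Finally, $|Y|\le c+mc^2\le2n^2$. It follows that
$$2\,\mathbb E^*|\hat\alpha(g)|\ge\mathbb E[Y1_{\mathcal G}]\ge\frac m{4n}-\frac2{n^4}\ge\frac m{5n}.\qquad∎$$
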